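# Staggered Onset of Random Matrix Behavior in All-to-All Random Qubit Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair $N$ qubits at random, apply an independent Haar random gate to each pair, and repeat $t$ times. As $t$ grows, the averaged spectral form factor $u(k,t)=\langle|\mathrm{Tr}\,U(t)^k|^2\rangle$ of this circuit approaches the random matrix ramp. We ask in what order the points of the ramp are reached. For each fixed $k\ge2$ we prove that $\log(u(k,t)/k)=(1+o(1))N\mu_k^t+o(1)$ as $N,t\to\infty$. The rates are explicit: $1/\mu_{2m}=1^2+2^2+\dots+(m+1)^2$ and $\mu_{2m+1}=\mu_{2m}/4$. The ramp is therefore reached at depth $\log N/\log(1/\mu_k)+O(1)$. This depth is not monotone in $k$. Every fixed odd power arrives before the next even power, by a depth of order $\log N$. In the crossover window the trace is asymptotically Gaussian. For $k\geq3$ the crossover takes place before the circuit is a 2-design in relative error.

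## 1 Introduction and Summary

A basic signature of quantum chaos is the linear ramp of the spectral form factor. For a Haar random $L\times L$ unitary it reads $\langle|\mathrm{Tr}\,U^k|^2\rangle=k$ for $1\le k\le L$. A random circuit $U(t)$ acquires this property gradually as its depth $t$ increases.

Gharibyan, Hanada, Shenker and Tezuka [1] proposed following the process through

$$u(k,t)=\big\langle|\mathrm{Tr}\,U(t)^k|^2\big\rangle .$$

They used the depth at which $u(k,t)$ settles to $k$, the Haar time, as a model of the ramp time of a Hamiltonian system. For Haar random two-qubit gates they found that $k=1$ settles in one step, and they estimated a time of order $\log N$ for $k=2$. Larger $k$ probes finer features of the spectrum, and they expected the Haar time to be nonincreasing for sufficiently large $k$. Their numerics on Brownian circuits, for $k\le5$, agreed with this.

Our question is in what order the points of the ramp actually fall into place. We answer it for the 2-local circuit of [1], with $k$ fixed and $N$ large. Here $N$ is even, and each layer consists of a uniformly random perfect matching of the qubits, with an independent Haar random $U(4)$ gate on each pair. The layers are independent, and $U(t)$ is the product of $t$ of them. Brackets average over both gates and matchings.

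### 1.1 Summary of Results

Set $\mu_1=0$, and for $m\ge1$ define

$$f(m)=\frac{6}{(m+1)(m+2)(2m+3)},\qquad \mu_{2m}=f(m),\qquad \mu_{2m+1}=\frac{f(m)}4 . \tag{1}$$

**Theorem.** *Fix integers $k\ge2$ and $\ell\ge1$. There are positive constants $C,c,t_0,N_0$, depending only on $k$ and $\ell$, such that for all even $N\ge N_0$ and all $t\ge t_0$,*

$$\left|\,\log\frac{\langle|\mathrm{Tr}\,U(t)^k|^{2\ell}\rangle}{\ell!\,k^\ell}-\ell N\mu_k^t\,\right|\le C\Big(N(0.9\,\mu_k)^t+2^{-t}+e^{-cN}\Big). \tag{2}$$

Fix $\epsilon>0$, and let $t_\epsilon(k)$ be the least depth from which $|u(k,t)-k|$ stays at most $\epsilon$. The case $\ell=1$ gives

$$t_\epsilon(k)=\frac{\log N}{\log(1/\mu_k)}+O_{k,\epsilon}(1). \tag{3}$$

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $1/\mu_k$ | 5 | 20 | 14 | 56 | 30 | 120 | 55 | 220 |
| $\lim t_\epsilon(k)/\log N$ | 0.621 | 0.334 | 0.379 | 0.248 | 0.294 | 0.209 | 0.250 | 0.185 |

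Four consequences follow.

**The Haar time is not eventually monotone.** For $m\geq 1$ we have $f(m+1)/f(m)\ge5/14>1/4$. So for every fixed odd $k$, however large, $t_\epsilon(k+1)-t_\epsilon(k)$ is positive and of order $\log N$. The monotonicity expected in [1] fails in this model. Their suggestion that $k=2$ sets the overall time scale does hold for any fixed set of powers.

**The staggering is present at constant depth.** For fixed odd $k$ and any sufficiently large fixed $t$, the ratio $u(k+1,t)/u(k,t)$ is exponentially large in $N$.

**The crossover is Gaussian.** If $N\to\infty$ and $N\mu_k^t\to x<\infty$, then $\mathrm{Tr}\,U(t)^k$ converges in law to a centered circular complex Gaussian of variance $ke^x$. Indeed its law is invariant under phase rotations, and by (2) the moments of its squared modulus converge to those of an exponential variable.

**The ramp precedes scrambling.** At depth $t_\epsilon(k)$ the light cone of a qubit contains at most $2^t=O(N^{0.44})$ qubits. For $k\ge3$, the value of $u(2,t)$ at this depth is still exponential in a power of $N$. For a 2-design with bounded relative error it would be bounded.

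In Section 2 we write the moments as traces of a transfer operator and reduce them to Pauli strings of low density. In Section 3 we solve the decay of a single qubit, which produces (1). In Section 4 we show that all processes involving several qubits are subleading, and prove the Theorem. Appendix A justifies the reduction to low density.

### Other relevant work

The idea that the decay of $N$ single-qubit correlators controls the approach to the ramp comes from [1]. Their $k=2$ estimate uses the Markov chain of Harrow and Low [2] and gives a factor $1/15$ per step. The exact factor is $1/5$, because a Pauli operator can change type while staying on its qubit. Cotler and Hunter-Jones [3] treated second-moment form factors of the one-dimensional circuit.

The ramp has been obtained as a sum over pairings of histories in the Brownian SYK model [4], at large local dimension [5], and for spin chains with long-range couplings [6]. Garratt and Chalker [7] studied corrections from local changes of pairing. For dual-unitary circuits the ramp is a theorem at fixed $k$ and infinite size [8], where it appears without the delay studied here.

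Closest in method is the mean-field analysis of Brown and Viola [9]. They expand the moment operator of an all-to-all circuit about its permutation states and find a leading-order gap that does not depend on the moment. Much stronger results on gaps and designs are now known [10–13]. They do not give (3) for $k\ge3$, since the circuit is not yet a relative-error design at that depth. The slowest modes of the moment operator cancel in $u(k,t)$, and one has to find what survives.

Our tools are classical: zonal polynomials [14, 15], the polymer method [16], and a de Finetti reduction [17].

## 2 Moments as Twisted Traces

We also allow $k=1$ in the proof, and put $r=k\ell$. Constants $C,c>0$ may change from line to line. They depend only on $k$, $\ell$ and a small number $\delta$, which is chosen in Section 4.2 in terms of $k$ and $\ell$.

Give each qubit the space $\mathcal H=\mathrm{End}(\mathbb C^2)^{\otimes r}$, in which products of $r$ Pauli matrices are orthonormal. We call the $r$ factors replicas. For $\sigma\in S_r$, the permutation operator $\phi_\sigma\in\mathcal H$ is a unit vector, and $0<\langle\phi_\sigma,\phi_\tau\rangle\le1/2$ for $\sigma\ne\tau$.

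Write $\mathrm{Ad}_G(X)=GXG^\dagger$. By Schur–Weyl duality, the gate average $\Pi=\langle\mathrm{Ad}_G^{\otimes r}\rangle$ is the orthogonal projector onto the span of the vectors $\phi_\sigma\otimes\phi_\sigma$. Let $T$ be the average over matchings of $\bigotimes_{\{x,y\}}\Pi_{xy}$. It acts on $\mathcal H^{\otimes N}$ and satisfies $0\le T\le1$.

Choose $\gamma\in S_r$ with $\ell$ cycles of length $k$, and let $R$ conjugate by $\phi_\gamma$ on every qubit. Thus $R$ permutes the replicas. Since $\mathrm{Tr}\,\mathrm{Ad}_U^k=|\mathrm{Tr}\,U^k|^2$,

$$F(t):=\big\langle|\mathrm{Tr}\,U(t)^k|^{2\ell}\big\rangle=\mathrm{Tr}(RT^t). \tag{4}$$

In a Pauli basis vector, the *level* of a qubit is the number of replicas in which it carries a nonidentity Pauli. A qubit of level zero is *empty*, and any other qubit is *occupied*. Let $Q$ project onto the vectors with at most $\delta N$ occupied qubits, and put

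$$Z(t)=\mathrm{Tr}\big[R\,(QTQ)^t\big].$$

**Lemma 1.** *For every sufficiently small fixed $\delta>0$ there is a $t_0$ such that, for $N$ large and $t_0\le t\le N$,*

$$F(t)=\ell!\,k^\ell\,Z(t)+O(e^{-cN}).$$

The prefactor counts the permutations that commute with $\gamma$. The proof is in Appendix A.

## 3 Decay of a Single Qubit

Suppose that a qubit meets a partner which is empty both before and after the gate. Each replica then evolves by $1\oplus M$, where

$$M_{ab}=\tfrac14\mathrm{Tr}\big[(\sigma^a\otimes1)\,G\,(\sigma^b\otimes1)\,G^\dagger\big],\qquad a,b=1,2,3.$$

The matrix that transfers a Pauli to the partner has the same law, since $\mathrm{SWAP}\cdot G$ is also Haar random. Let $M_1,M_2,\dots$ be independent copies of $M$.

### 3.1 Calculating the Rates

**Lemma 2.** *For all $a,k,t\ge1$,*

$$\big\|\langle M^{\otimes a}\rangle\big\|=\mu_a,\qquad\big\langle\mathrm{Tr}\,(M_t\cdots M_1)^k\big\rangle=\mu_k^t .$$

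*Proof.* The double cover $SU(4)\to SO(6)$ identifies the traceless Hermitian operators on two qubits with $\Lambda^2\mathbb R^6$. Under the two single-qubit groups, $\Lambda^2(\mathbb C^2\otimes\mathbb C^2)=(3,1)\oplus(1,3)$. So the operators of the first qubit correspond to $\Lambda^2\mathbb R^3$. Hence $M=\Lambda^2Y$, where $Y$ is a $3\times3$ corner of a Haar random element of $SO(6)$.

The law of $Y$ is invariant under $O(3)$ on both sides. The matrix $Y^{\mathsf T}Y$ has the matrix beta law with parameters $(3/2,3/2)$.

Decompose $M^{\otimes a}$ orthogonally into irreducible blocks $\pi_\kappa(M)$, where $\kappa$ is a partition of $a$ with at most three rows. As a representation of $Y$, this block has highest weight

$$(\kappa_1+\kappa_2,\ \kappa_1+\kappa_3,\ \kappa_2+\kappa_3).$$

It contains an $O(3)$-fixed vector exactly when this weight equals $2\nu$ for a partition $\nu$. Equivalently, $\kappa_1,\kappa_2,\kappa_3$ must have the same parity. The fixed vector is then unique up to scale, and its normalized matrix coefficient is $C_\nu(Y^{\mathsf T}Y)/C_\nu(1)$, where $C_\nu$ is the zonal polynomial [14, Ch. VII.3].

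By invariance, $\langle\pi_\kappa(M)\rangle$ is either zero or a scalar $\beta_\nu$ times a rank-one orthogonal projector. Under the matrix beta law with parameters $(\alpha,\alpha')$, the mean of $C_\nu/C_\nu(1)$ is $(\alpha)_\nu/(\alpha+\alpha')_\nu$, where $(\alpha)_\nu=\prod_i(\alpha-\frac{i-1}2)_{\nu_i}$ is a product of rising factorials [15, Thm. 7.2.10]. Therefore

$$\beta_\nu=\frac{(3/2)_{\nu_1}}{(3)_{\nu_1}}\,\frac{(1)_{\nu_2}}{(5/2)_{\nu_2}}\,\frac{(1/2)_{\nu_3}}{(2)_{\nu_3}} . \tag{5}$$

The box in row $i$ and column $j$ contributes $y/(y+3/2)$ with $y=j+1-i/2$. This factor increases with $y$.

Every admissible $\nu$ has $a$ boxes and $\nu_1\le m:=\lfloor a/2\rfloor$. There is none for $a=1$. For $a\ge2$, compare $\nu$ with $\nu^*=(m,m,a-2m)$. The boxes of $\nu\setminus\nu^*$ lie in row 3, in columns at most $\nu_3$. The equally many boxes of $\nu^*\setminus\nu$ lie in rows 1 and 2, in columns greater than $\nu_3$. So $\nu^*$ maximizes (5), and its value is $\mu_a$. This proves the first claim.

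The maximizer corresponds to $\kappa=(a,0,0)$ for even $a$, and to $\kappa=(a-2,1,1)$ for odd $a$. For a $3\times3$ matrix $X$,

$$\mathrm{Tr}X^k=\mathrm{Tr}\,\pi_{(k,0,0)}(X)-\mathrm{Tr}\,\pi_{(k-1,1,0)}(X)+\mathrm{Tr}\,\pi_{(k-2,1,1)}(X),$$

where terms that are not partitions are omitted. For $k=1$ no term meets the parity condition. For $k\ge2$ exactly one does. It is the maximizer, and its coefficient is $+1$. The second claim follows by independence of the $M_i$. ∎

The weight of a qubit that stays occupied and isolated for all $t$ layers is

$$w_0=\big\langle\big(1+\mathrm{Tr}(M_t\cdots M_1)^k\big)^\ell\big\rangle-1 .$$

By Lemma 2, the $j$th moment of the trace has modulus at most $3^{jk}\mu_{jk}^t$. For $j,k\ge2$, formula (1) gives $\mu_{jk}\le f(k)\le\frac23\mu_k$. Hence

$$|w_0|\le C5^{-t}\quad(k\ge1),\qquad w_0=\ell\mu_k^t\big(1+O((2/3)^t)\big)\quad(k\ge2). \tag{6}$$

### 3.2 Sharing the Replicas

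An excitation of level $a$ has weight $\mu_a$ per layer if it must stay on its qubit, and $2\mu_a$ if it may also hop. The competing processes will turn out to have at least two excitations that cannot hop. The next inequality shows that they decay faster.

**Lemma 3.** *Let $k,n\ge2$, and let $a_1,\dots,a_n\ge1$ have sum at least $k$. Then*

$$\tfrac14\prod_{j=1}^n(2\mu_{a_j})\le0.896\,\mu_k .$$

*Proof.* Put $h(m)=(2/5)^m$ for $0\le m\le2$, and $h(m)=2f(m)$ for $m\ge3$. The ratios $h(m+1)/h(m)$ are $\frac25,\frac25,\frac5{12},\frac6{11},\dots$, and they are nondecreasing and less than one. So $h$ is decreasing and log-convex.

For $m\ge1$ we have $2f(m)\le h(m)\le2.24f(m)$. Since all the ratios exceed $1/4$, we also have $2\mu_a\le h(\lceil a/2\rceil)$. Log-convexity and $n\ge2$ now give

$$\prod_j(2\mu_{a_j})\le h(1)\,h\Big(\sum_j\lceil a_j/2\rceil-1\Big)\le\tfrac25\,h\big(\lceil k/2\rceil-1\big).$$

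For $k=2m$ this is at most $h(m)\le2.24\mu_k$. For $k=2m+1$ it is at most $0.896f(m)=4\cdot0.896\,\mu_k$. ∎

## 4 The Full Circuit

### 4.1 Diagrams

Put $S=\langle(1\oplus M)^{\otimes r}\rangle$ and $V=\Pi-S\otimes S$. The operator $S$ is a compression of the projector $\Pi$, so $0\le S\le1$ and $\|V\|\le1$. It preserves levels, and has norm $\mu_a$ on level $a\geq1$. We call its action on an occupied qubit a *stay*.

With respect to occupation, $V$ has only four kinds of nonzero block:

- a *hop* moves an excitation to an empty partner, preserves its level $a$, and has norm $\mu_a$;
- a *split* takes one occupied qubit to two;
- a *merge* takes two occupied qubits to one;
- a *scattering* takes two occupied qubits to two.

We call hops and splits *births*, and merges and scatterings *collisions*.

A random matching contains $g$ given disjoint pairs with probability $\omega(g)=\prod_{j=1}^g(N-2j+1)^{-1}$. Therefore

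$$T=\sum_{\mathcal P}\omega(|\mathcal P|)\prod_{\{x,y\}\in\mathcal P}V_{xy}\prod_{z\text{ unpaired}}S_z ,$$

where $\mathcal P$ runs over partial matchings.

Insert this in $Z(t)$. After layer $i$, also insert the projector onto a definite set $A_i$ of occupied qubits. Since $R$ preserves occupation, $A_t=A_0$. A *diagram* $D$ is a sequence $(A_i,\mathcal P_i)_{i\in\mathbb Z_t}$ composed of the moves above. Its amplitude $w(D)$ is the trace of $R$ times the corresponding blocks of $S$ and $V$. Then

$$Z(t)=\sum_{D:\ \max_i|A_i|\le\delta N}w(D)\prod_i\omega(|\mathcal P_i|). \tag{7}$$

We associate a graph with $D$. It has a vertex $(x,i)$ for each $x\in A_{i-1}\cup A_i$. It has an edge from $(x,i)$ to $(x,i+1)$ for each $x\in A_i$, and an edge from $(x,i)$ to $(y,i)$ for each $\{x,y\}\in\mathcal P_i$. Let $|D|$ be its number of vertices.

The empty state of a qubit is one-dimensional and is fixed by $S$ and $R$. So $w(D)$ is the product of the amplitudes of the connected components of $D$. Conversely, vertex-disjoint connected diagrams combine into a diagram.

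The simplest connected diagram is a *static line*, with $A_i=\{x\}$ for all $i$. Its amplitude is $w_0$.

### 4.2 Estimating the Connected Diagrams

Let $\mathcal C$ be the set of nonempty connected diagrams with $\max_i|A_i|\le\delta N$. Put $N_*=(1-4\delta)N$ and $g(D)=\sum_i|\mathcal P_i|$, and define

$$\Sigma=\sum_{D\in\mathcal C\text{ not a static line}}|w(D)|\,N_*^{-g(D)}\,e^{2\delta|D|}.$$

Let $\lambda=\mu_k$ for $k\ge2$, and $\lambda=\mu_2$ for $k=1$.

**Lemma 4.** *For every sufficiently small fixed $\delta>0$ there is a $t_0$ such that, for $t\ge t_0$,*

$$\Sigma\le C\big(2^{-t}+N(0.9\lambda)^t\big).$$

*Proof.* **Counting loops.** Let $D$ be connected, with $b$ births and $q$ collisions, so that $g(D)=b+q$. Call a qubit *persistent* if it belongs to every $A_i$, and let $p$ be the number of persistent qubits.

The graph has $\sum_i|A_i|+b$ vertices and $\sum_i|A_i|+b+q$ edges, so its cycle rank is $q+1$. Persistent qubits give disjoint cycles, and hence $p\le q+1$. Every vertex has degree at least two. So if $p=1$ and $q=0$, the graph is a static line. Each diagram in $\Sigma$ is therefore of one of two types:

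$$\text{(I)}\quad p\le q,\qquad\qquad\text{(II)}\quad p=q+1\ge2 .$$

**Bounding the amplitude.** The operator $R$ commutes with all the blocks, so $w(D)$ is unchanged by a cyclic shift of time. At the cost of a factor $t$, we may assume that $n_0=|A_0|$ is the minimum of the $|A_i|$.

Insert projectors onto the levels of all occupied qubits at all times. Both $S$ and $V$ conserve the set $J$ of replicas that carry a nonidentity Pauli somewhere. The operator $R$ preserves levels and permutes $J$ by $\gamma$. So only $\gamma$-invariant $J$ contribute to the trace. Since $J$ is nonempty, $|J|\ge k$. Thus *the levels sum to at least $k$ at every time* in every nonzero term. This is the cancellation of the slow modes.

We bound each remaining term by the dimension $4^{rn_0}$ times the product of the norms of its moves.

**Summing over qubit labels.** Order $A_0$ in any of $n_0!$ ways, and call its elements particles $1,\dots,n_0$. A particle lives as long as its qubit remains occupied. Each birth creates a new particle, and new particles are numbered in order of time and then of parent. A *history* records the moves and levels in terms of particle numbers.

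A history and an assignment of qubits to its $n_0+b$ particles determine the diagram and the ordering of $A_0$. At time $t$, exactly $n_0-p$ of the living particles are not original. They must occupy the nonpersistent qubits of $A_0$. So there are at most $N^{p+b}(n_0-p)!$ assignments. Divide by $n_0!$ and multiply by $N_*^{-b-q}$. With $\theta=N/N_*$, each history receives a factor at most

$$\theta^{\,b+q}\,N^{p-q}/p!\,.$$

Let $\bar n=\max_i|A_i|$ and $N'=\bar n/\delta$, so that $1\le N'\le N$. Put $\iota=0$ for type I and $\iota=1$ for type II. In both cases,

$$\frac{N^{p-q}}{p!}\le N^\iota\,\frac{(N')^{p-q}}{p!}\le N^\iota\,\delta^{-n_0}\,e^{\bar n}\Big(\frac\delta{\bar n}\Big)^q .$$

Now $\bar n-n_0$ is at most the number of splits. By periodicity this equals the number of merges, so we may move a factor $\sqrt\delta$ from each merge to a split. Also $|D|\le2\sum_i|A_i|$.

The contribution of a history is therefore at most $N^\iota(4^re/\delta)^{n_0}$ times a product over layers. A layer entered by $n$ particles contributes $e^{4\delta n}$ times the following factors, one for each move.

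| stay at level $a$ | hop at level $a$ | split | collision |
|---|---|---|---|
| $\mu_a$ | $\theta\mu_a$ | $e\theta\sqrt\delta$ | $\theta\sqrt\delta/n$ |

**Summing over histories.** We drop the requirement that the history closes, and sum one layer at a time. We keep the conditions that at least $n_0$ particles enter each layer and that their levels sum to at least $k$.

A split or collision has at most $3r^2$ outcomes. A set of $2j$ colliding particles can be paired in at most $n^j$ ways. So if the incoming levels are $a_1,\dots,a_n$, the total weight of the layer is at most

$$\prod_{j=1}^n(2\mu_{a_j}+\eta),\qquad\eta=O_r(\delta^{1/4}). \tag{8}$$

Since $\mu_a\le1/5$, this is at most $0.41^n$ for small $\delta$. There are at most $r^{n_0}$ choices of initial levels. Hence type I contributes at most

$$t\sum_{n_0\ge1}\big(C\cdot0.41^t\big)^{n_0}\le C2^{-t}$$

for $t\ge t_0$.

For type II, mark two persistent particles, in at most $n_0^2$ ways. They are alive at all times and never hop. Their factors in (8) improve to $\mu_{a_j}+\eta$. For small enough $\delta$, the layer weight is then at most

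$$\min\big(0.898\lambda,\ 0.41^n\big).$$

Indeed, the first bound follows from the second when $n$ is large. For the finitely many remaining level configurations it follows from Lemma 3 and continuity in $\eta$. When $k=1$ we use Lemma 3 with $k=2$, since the two marked levels sum to at least two. Hence type II contributes at most

$$tN\sum_{n_0\ge2}n_0^2\,C^{n_0}\min\big(0.898\lambda,\,0.41^{n_0}\big)^t\le CN(0.9\lambda)^t$$

for $t\geq t_0$. ∎

### 4.3 Summing the Diagrams

We now prove the Theorem. Fix $\delta$ small enough for Lemmas 1 and 4, and first let $t_0\le t\le N$. By (6) and Lemma 4, the sum over all of $\mathcal C$ satisfies

$$\Sigma':=\Sigma+N|w_0|e^{2\delta t}\le CN2^{-t}.$$

We can make $\Sigma'/N$ as small as we wish by increasing $t_0$.

**Making the weights factorize.** Let $\xi$ be a chi-squared variable with $N+1$ degrees of freedom. From its density, for $g\le\delta N$,

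$$\big\langle\xi^{-g}\,\mathbf 1_{\xi\ge N_*}\big\rangle=\omega(g)\,\Pr\big(\chi^2_{N+1-2g}\ge N_*\big)=\omega(g)\big(1-O(e^{-cN})\big).$$

In (7) we have $|\mathcal P_i|\le\delta N$ and $\omega(|\mathcal P_i|)\le N_*^{-|\mathcal P_i|}$. So the moduli of the terms sum to at most $e^{\Sigma'}$. Substituting the last formula in each layer, with independent $\xi_1,\dots,\xi_t$, changes $Z(t)$ by at most $Cte^{-cN}e^{\Sigma'}$.

Next, impose the restriction $|A_i|\le\delta N$ on each component separately, rather than on their union. The added diagrams have more than $\delta N$ vertices, so they contribute at most $e^{-2\delta^2N}e^{\Sigma'}$.

For $t_0$ large, both errors are exponentially small. Hence

$$Z(t)=\big\langle\Xi\;\mathbf 1_{\min_i\xi_i\ge N_*}\big\rangle+O(e^{-cN}). \tag{9}$$

Here $\Xi$ is the sum of $\prod\zeta(D)$ over vertex-disjoint families in $\mathcal C$, with the real weights

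$$\zeta(D)=w(D)\prod_i\xi_i^{-|\mathcal P_i|}.$$

**Comparing with static lines.** Suppose that all $\xi_i\ge N_*$. The terms of $\Sigma$ are invariant under permutations of the qubits, and $|D|\le\delta^{-1}e^{\delta|D|}$. So for every vertex $v$,

$$\sum_{D\ni v}|\zeta(D)|e^{\delta|D|}\le\frac{\Sigma'}{\delta N}\le1-e^{-\delta}. \tag{10}$$

Let $\Xi(W)$ be the sum restricted to diagrams inside a vertex set $W$. For $v\in W$,

$$\Xi(W)=\Xi(W\setminus v)+\sum_{v\in D\subseteq W}\zeta(D)\,\Xi(W\setminus D).$$

Induction on $|W|$, using (10), gives $\Xi(W)\ge e^{-\delta}\,\Xi(W\setminus v)>0$. Consequently $0<\Xi(W\setminus D)/\Xi(W)\le e^{\delta|D|}$.

The same bounds hold if all weights other than those of static lines are multiplied by $s\in[0,1]$. They give $|\partial_s\log\Xi|\le\Sigma$. At $s=0$ we have $\Xi=(1+w_0)^N$. With (9) and Lemma 1, we conclude that

$$F(t)=\ell!\,k^\ell\,(1+w_0)^Ne^{\vartheta}+O(e^{-cN}),\qquad|\vartheta|\le\Sigma . \tag{11}$$

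For $k\ge2$, equation (6) and Lemma 4 give

$$N\log(1+w_0)+\vartheta=\ell N\mu_k^t+O\big(N(0.9\mu_k)^t+2^{-t}\big).$$

For $t_0$ large this is bounded below. We may therefore take logarithms in (11), which gives (2) for $t\le N$.

**Late times.** The $r!$ vectors $\phi_\sigma^{\otimes N}$ are fixed by $T$ and are linearly independent for large $N$. The operator $R$ permutes them, with $\ell!\,k^\ell$ fixed points. Since $0\le T\le1$, for $t\ge N$ we have

$$|F(t)-\ell!\,k^\ell|\le\mathrm{Tr}\,T^t-r!\le\mathrm{Tr}\,T^N-r!\,.$$

Apply (11) with $(k,\ell)$ replaced by $(1,r)$ and with $t=N$. By (6) and Lemma 4, the right side is $O(e^{-cN})$. This gives (2) for $t\ge N$ and completes the proof. ∎

## 5 Closing Remarks

The parity effect comes from the rotation group of a single qubit. Averaging over gates leaves only rotationally invariant combinations of its Pauli indices. An even number of indices can be contracted in pairs. An odd number requires the tensor $\epsilon_{abc}$, and hence a factor $\det M$. By (5), this costs exactly $1/4$ per layer relative to the preceding even power, for every $k$. The cost of two further replicas, $f(m+1)/f(m)$, tends to one. So the staggering persists at all orders.

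The constant in Lemma 3 is close to one. For other gate distributions the corresponding inequality may fail, and diagrams with several persistent qubits could then set the Haar time.

Our results concern fixed $k$, and we have not tracked how $t_0$ and $N_0$ depend on it. They do not cover the Brownian or one-dimensional circuits of [1]. Since $\mu_k$ decays like $k^{-3}$, formula (3) suggests that a power $k=N^a$ is on the ramp at a depth independent of $N$. Proving this would require estimates uniform in the number of replicas.

## Appendix A: Separating the Pairings

We prove Lemma 1. Define $Q_\sigma$ like $Q$, with $\phi_\sigma$ playing the role of the empty state. Put $T_\sigma=Q_\sigma TQ_\sigma$, and let $B$ project onto the common kernel of all the $Q_\sigma$.

### Different pairings

Let $\sigma\ne\tau$, and expand $Q_\sigma$ and $Q_\tau$ over their occupied sets. For given sets and a given matching, at least $N/2-2\delta N$ pairs avoid both sets. Each such pair contributes a factor $\langle\phi_\sigma,\phi_\tau\rangle^2\le1/4$, whether or not $\Pi$ acts on it. There are at most $(e/\delta)^{2\delta N}$ choices of the two sets. So for small $\delta$,

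$$\|Q_\sigma Q_\tau\|+\|Q_\sigma TQ_\tau\|\le Ce^{-cN}. \tag{12}$$

### States far from every pairing

We claim that for every fixed $\delta>0$,

$$\|T^{1/2}B\|\le Ce^{-cN}. \tag{13}$$

First let $\rho$ be a density matrix on $\mathcal H$ with $\mathrm{Tr}(\Pi\rho^{\otimes2})=1$, and let $\phi$ be a unit vector in its support. Then $\phi^{\otimes n}$ is invariant under every two-qubit gate on $n$ qubits. By universality of these gates and Schur–Weyl duality, it lies in the span of the $\phi_\sigma^{\otimes n}$.

As $n\to\infty$ these vectors become orthonormal. Their overlaps with $\phi^{\otimes n}$ all tend to zero unless $\phi$ is proportional to some $\phi_\sigma$. So the support of $\rho$ lies in a finite union of lines, and $\rho=|\phi_\sigma\rangle\langle\phi_\sigma|$ for some $\sigma$.

Now let $\Psi$ be the projector onto the top eigenspace of $BTB$ in the range of $B$, normalized in Hilbert–Schmidt norm. It commutes with permutations of the qubits, so it is a symmetric tensor in $\mathrm{End}(\mathcal H)^{\otimes N}$. The symmetric subspace has dimension $d_N\le(N+1)^{16^r}$, and

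$$\Psi=d_N\int\langle\chi^{\otimes N},\Psi\rangle\,\chi^{\otimes N}\,d\chi ,$$

with $\chi$ uniform on the unit sphere of $\mathrm{End}(\mathcal H)$. Use $\Psi=B\Psi$ and write $\rho=\chi\chi^\dagger$. Then

$$\|T^{1/2}B\|^2=\|T^{1/2}\Psi\|_2^2\le d_N^2\,\max_\rho\ \mathrm{Tr}(B\rho^{\otimes N})\,\big(\mathrm{Tr}\,\Pi\rho^{\otimes2}\big)^{N/2}.$$

Suppose that $\langle\phi_\sigma|\rho|\phi_\sigma\rangle>1-\delta/2$ for some $\sigma$. Since $B\le1-Q_\sigma$, Hoeffding's inequality bounds the first factor by $e^{-\delta^2N/2}$. The remaining $\rho$ form a compact set on which $\mathrm{Tr}\,\Pi\rho^{\otimes2}<1$, and there the second factor is exponentially small. This proves (13).

### Taking the trace

The operator $\sum_\sigma Q_\sigma$ vanishes exactly on the range of $B$. Its nonzero spectrum is that of the block Gram operator $(Q_\sigma Q_\tau)_{\sigma,\tau}$. So (12) gives $\sum_\sigma Q_\sigma=1-B+O(e^{-cN})$.

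Together with (12) and (13), this yields $TQ_\sigma=T_\sigma+O(e^{-cN})$ and $T=\sum_\sigma T_\sigma+O(e^{-cN})$. Iterating, we find a constant $c_1>0$, which we take no larger than the one in (12), such that for all $s\ge1$

$$\|T^sQ_\sigma-T_\sigma^s\|+\Big\|T^s-\sum_\tau T_\tau^s\Big\|\le Cs\,e^{-c_1N}. \tag{14}$$

To pass to trace norms, apply (13) with a smaller number $\delta'$. Choose it so that the corresponding projector $1-B$ has rank at most $e^{c_1N/3}$. By the min-max principle, all but that many of the $4^{rN}$ eigenvalues of $T$ are exponentially small in $N$. So for large $N$, and for $s$ larger than a constant,

$$\mathrm{Tr}\,T_\sigma^s\le\mathrm{Tr}\,T^s\le e^{c_1N/2}. \tag{15}$$

Write $t=s+s'$ with $s=\lfloor t/2\rfloor$. Then

$$T^t-\sum_\sigma T_\sigma^t=T^s\Big(T^{s'}-\sum_\sigma T_\sigma^{s'}\Big)+\sum_\sigma\big(T^sQ_\sigma-T_\sigma^s\big)T_\sigma^{s'} .$$

By (14) and (15), this has trace norm at most $Cte^{-c_1N/2}$. Hence, for $t_0\le t\le N$,

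$$F(t)=\sum_\sigma\mathrm{Tr}(RT_\sigma^t)+O(e^{-cN}).$$

We have $RQ_\sigma=Q_{\gamma\sigma\gamma^{-1}}R$. If $\sigma$ does not commute with $\gamma$, its term is exponentially small by (12) and (15).

If $\sigma$ commutes with $\gamma$, consider left multiplication by $\phi_\sigma$ on every qubit. This unitary commutes with $T$ and $R$ and conjugates $Q$ to $Q_\sigma$, so the term equals $Z(t)$. There are $\ell!\,k^\ell$ such permutations, which proves Lemma 1. ∎
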